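# Universal Orderings of $q$-Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projecting a network onto a $q$-metric space is useful if the added structure makes hard problems easier. We study this question for layout problems, in which $n$ data points are assigned to the nodes of a pattern graph so as to minimize the total distance across its edges. We show that every $q$-metric space has a single ordering, computable in polynomial time for fixed rational $q$, that solves many such problems at once. For every numbered pattern that satisfies a flow–cut condition with constant $A$, some cyclic shift of this ordering is optimal within a factor $O(A\min\{q/(q-1),\log n\})$. The condition holds with bounded $A$ for rings, for tori and meshes of fixed dimension, and for cube-connected cycles. The dependence on $q$ and $n$ is optimal among orderings chosen independently of the pattern. Thus, a guarantee independent of $n$ is possible for such orderings exactly when $q>1$. For the traveling salesman problem, the same ordering has ratio $1+O(1/q)$ as $q\to\infty$, and this rate is optimal unless P $=$ NP. By contrast, tours in directed ultrametric spaces are NP-hard to approximate within some constant larger than one.

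## I. Introduction

A network records dissimilarities between pairs of elements without requiring them to be compatible with each other. This freedom is an obstacle to algorithm design, since learning one dissimilarity reveals nothing about the rest. Segarra, Carlsson, Mémoli and Ribeiro [1] proposed to remove the obstacle by projecting networks onto *$q$-metric spaces*, in which the $q$-th power of the distance obeys the triangle inequality. These spaces range from ordinary metrics at $q=1$ to ultrametrics, or dendrograms, at $q=\infty$. They proved that two axioms determine the projection, and that the projection gives lower bounds for combinatorial optimization problems.

Their work leaves open what an optimization algorithm gains from $q>1$. Some gains are automatic. If an objective consists of a single distance, a metric algorithm with ratio $\alpha$ has ratio $\alpha^{1/q}$ in a $q$-metric space. This observation does not apply directly to sums of distances, and it never turns a ratio that grows with the size of the network into a bounded one.

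We show that every $q>1$ gives a gain of the latter kind. The points of a $q$-metric space can be listed once, before the problem is known, so that the list is within a constant factor of the best tour, the best arrangement on a square array, the best arrangement on a cubic array, and the best layout of many other patterns. Ordinary metric spaces need not have such a list.

### A. Related work and contributions

Layout problems are instances of the quadratic assignment problem, which has no constant-factor approximation even under the triangle inequality, unless P $=$ NP [2]. Algorithms for several particular patterns appear in [3]. The closest general tool is the probabilistic embedding of metrics into ultrametrics [4], [5]. Applying it to the $q$-th power of the distance gives a ratio of order $(\log n)^{1/q}$ for the patterns studied here. On expanders this is the best possible expected distortion, so a bounded ratio cannot come from preserving all distances.

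Orderings have long been used to build tours [6], including orderings that serve all subsets of the data [7]. Here the data are fixed and the pattern varies. Concave powers of distance were studied for numberings of a square array in [8], and the lightness of net hierarchies in doubling $q$-metric spaces in [9]. The traveling salesman problem has also been studied under the inequality $d(x,z)\le\beta(d(x,y)+d(y,z))$ with $\beta<1$ [10], [11]. That inequality forces all distances to be comparable, whereas a $q$-metric space may have arbitrarily many scales.

Several ingredients of our proofs come from earlier work. Greedy hierarchies of centers appear in [12], [13]. Our flows are dual to the spreading constraints of [14], and their use for isoperimetry follows the averaging argument of [15]. Counting separated points to bound a tour goes back to [16]. The main new step is a lower bound, valid in every metric space and at every scale, that treats points of all densities simultaneously without a logarithmic loss.

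In Section II we define layouts and the class of *tight* patterns. In Section III we construct the *density ordering* of a $q$-metric space. In Section IV we prove that it is near optimal for all tight patterns (Theorem 1) and verify tightness for three families. In Section V we show that no pattern-independent ordering has a better dependence on $q$ and $n$ (Theorem 2), and that the canonical ultrametric projection of [1] can misjudge a layout problem by a polynomial factor. In Section VI we determine the order of approximability of tours for large $q$ (Theorem 3) and show that symmetry is essential for that result (Theorem 4).

## II. Layouts of $q$-metric spaces

Let $V$ be a set of $n\ge3$ nodes and let $1\le q<\infty$. The pair $(V,d)$ is a *$q$-metric space* if $\rho=d^q$ is a metric. In that case $d$ is a metric as well. We write
$$q'=\frac{q}{q-1},$$
with $q'=\infty$ when $q=1$. Balls are always taken with respect to $\rho$:
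$$B(x,r)=\{y:\rho(x,y)\le r\},\qquad b(x,r)=|B(x,r)|.$$

For a connected network $G$ with positive weights, the canonical projection $\mathcal P_q^*(G)$ of [1] assigns to each pair of nodes the least $q$-norm of the weights along a path joining them. In particular, $\mathcal P_\infty^*(G)$ is the single linkage ultrametric.

A *pattern* is a simple graph $H=(\mathbb Z_n,F)$ with $F\ne\emptyset$. The numbering of its nodes is part of the pattern. A *layout* is a bijection $\pi:\mathbb Z_n\to V$. Its cost and the optimal cost are
$$c_H(\pi)=\sum_{ij\in F}d(\pi(i),\pi(j)),\qquad f_H(V,d)=\min_\pi c_H(\pi).$$
A ring gives the traveling salesman problem, and a balanced complete bipartite graph gives minimum bisection. The *rotations* of $\pi$ are the layouts $\pi_a(i)=\pi(i+a)$ for $a\in\mathbb Z_n$.

The *span* of an edge $e=ij$ is $s_e=\min\{|i-j|,n-|i-j|\}$. For integers $m\ge1$, set
$$\gamma(m)=\frac2n\sum_{e\in F}\min\{s_e,m\},\qquad \psi(m)=\frac{\gamma(m)}m. \tag{1}$$
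The function $\gamma$ is nondecreasing, and $\psi$ is positive and nonincreasing. An arc of $m$ consecutive nodes separates the endpoints of $e$ in at most $2\min\{s_e,m\}$ of its $n$ positions. Hence $\gamma(m)$ bounds the average number of edges leaving such an arc.

We want patterns in which arcs are nearly the cheapest sets to cut out, and in which a flow certifies this. For $1\le m\le n/2$, an *$m$-spreading* assigns to each node a random finite walk in $H$ that starts there and ends at any given node with probability at most $1/(2m)$. Its *load* is the maximum, over edges, of the expected total number of traversals by all $n$ walks.

**Definition 1.** For $A\ge1$, a pattern is *$A$-tight* if for every $1\le m\le n/2$ it has an $m$-spreading of load at most $A/\psi(m)$.

Suppose that $S$ is a set of $m\le n/2$ nodes in an $A$-tight pattern. Each walk of the $m$-spreading that starts in $S$ ends outside $S$ with probability at least $1/2$. The set $\partial S$ of edges leaving $S$ therefore satisfies
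$$|\partial S|\ge\frac{m/2}{A/\psi(m)}=\frac{\gamma(m)}{2A}. \tag{2}$$
In particular, tight patterns are connected.

## III. Density orderings

We construct nested partitions $\mathcal Q_j$ of $V$, indexed by $j\in\mathbb Z$. Let $r_j=14^j$. When $6r_j$ is smaller than every positive value of $\rho$, the partition $\mathcal Q_j$ consists of singletons, each of which is its own center and core. Otherwise, we set $r=r_j$ and obtain $\mathcal Q_j$ from $\mathcal Q_{j-1}$ in three steps.

*Centers.* Scan the nodes in nonincreasing order of $b(x,r)$. Accept a node as a center if its $\rho$-distance to every earlier center exceeds $6r$. Every node $x$ then has a center $c(x)$ with
$$\rho(x,c(x))\le6r,\qquad b(c(x),r)\ge b(x,r).$$

*Cores.* For each center $c$, let $K_c$ be the union of the blocks of $\mathcal Q_{j-1}$ that meet $B(c,r)$.

*Attachment.* In each block $T$ of $\mathcal Q_{j-1}$ outside the cores, choose a node $x_T$ maximizing $b(\cdot,r)$, and attach $T$ to $c(x_T)$. Let $S_c$ be the union of $K_c$ and the blocks attached to $c$.

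**Proposition 1.** *The sets $S_c$ form a partition $\mathcal Q_j$ whose blocks have $\rho$-diameter at most $r_{j+1}$. Moreover,*
$$B(c,r)\subseteq K_c\subseteq B(c,2r),\qquad b(x,r)\le|K_c|\quad\text{for all }x\in S_c\setminus K_c. \tag{3}$$

*Proof.* The assertions hold at the singleton levels. By induction, the blocks of $\mathcal Q_{j-1}$ have diameter at most $r$, which gives the inclusions in (3). Since centers are more than $6r$ apart, the cores are disjoint, and the sets $S_c$ form a partition. A block attached to $c$ lies in $B(c,7r)$, so $S_c$ has diameter at most $14r$. Finally, a node $x$ in a block $T$ attached to $c$ satisfies
$$b(x,r)\le b(x_T,r)\le b(c,r)\le|K_c|.\qquad\blacksquare$$

Once $6r_j$ reaches the $\rho$-diameter of $V$, there is only one block. A *density ordering* is a layout $\sigma:\mathbb Z_n\to V$ in which every block of every $\mathcal Q_j$ occupies consecutive positions. It is obtained by listing the leaves of the hierarchy.

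If $\Delta$ is the ratio of the largest to the smallest positive value of $d$, the construction uses $O(1+q\log\Delta)$ levels and $O(n^2)$ operations per level. It runs in polynomial time for each fixed rational $q$, and it makes no reference to a pattern.

## IV. Universality of density orderings

Our main result compares a density ordering with the best layout of each tight pattern.

**Theorem 1.** *Let $\sigma$ be a density ordering of an $n$-point $q$-metric space $(V,d)$, where $1\le q<\infty$. For every $A$-tight pattern $H$ on $n$ nodes,*
$$\frac1n\sum_{a\in\mathbb Z_n}c_H(\sigma_a)\ \le\ 52\cdot196^{1/q}\,A\,\min\{q',\,1+2\ln n\}\,f_H(V,d). \tag{4}$$
*In particular, the cheapest rotation of $\sigma$ satisfies this bound.*

The proof rests on two lower bounds. Fix an $A$-tight pattern $H$ and any layout $\pi$, and use $\pi$ to identify the nodes of $H$ with $V$. Write $d(e)$ and $\rho(e)$ for the distances between the endpoints of $e\in F$, and define
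$$\Lambda(r)=\sum_{e\in F}\min\{1,\rho(e)/r\}.$$
The first bound will pay for the nodes outside the cores.

**Proposition 2.** *For every $r>0$,*
$$\sum_{x:\ b(x,r)\le n/2}\psi(b(x,r))\le48A\,\Lambda(r). \tag{5}$$

*Proof.* For $1\le m\le n/2$, let $\kappa(m)=\lceil\log_2(1/\psi(m))\rceil$. This function is nondecreasing. For each value $i$ that it takes, let $m_i$ be the largest $m$ with $\kappa(m)=i$, and fix an $m_i$-spreading of load at most $A2^i$.

Let $X=\{x:b(x,r)\le n/2\}$. For $x\in X$, put $i(x)=\kappa(b(x,r/3))$, and consider the walk of $x$ in the $m_{i(x)}$-spreading. Let $L_x(e)$ be the expected number of times that this walk traverses $e$.

Since $b(x,r/3)\le m_{i(x)}$, the walk ends outside $B(x,r/3)$ with probability at least $1/2$. When it does, its edges up to and including the first exit have total $\rho$-length greater than $r/3$, and each of them has an endpoint in the ball. Consequently,
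$$1\le2\sum_{e\text{ meets }B(x,r/3)}L_x(e)\min\{1,3\rho(e)/r\}. \tag{6}$$

We multiply (6) by $\psi(b(x,r))$ and sum over $x\in X$. To bound the coefficient of an edge $e$, fix one of its endpoints $y$ and suppose that $X\cap B(y,r/3)$ is nonempty. Every $x$ in this set satisfies
$$B(x,r/3)\subseteq B(y,2r/3)\subseteq B(x,r).$$
Setting $m=b(y,2r/3)$, we get $m\le n/2$, $i(x)\le\kappa(m)$, and $\psi(b(x,r))\le\psi(m)$. Grouping the nodes by the value of $i(x)$ gives
$$\sum_{x\in X\cap B(y,r/3)}\psi(b(x,r))L_x(e)\le\psi(m)\sum_{i\le\kappa(m)}A2^i\le4A.$$
Each edge has two endpoints, so the left side of (5) is at most
$$16A\sum_{e\in F}\min\{1,3\rho(e)/r\}\le48A\,\Lambda(r).\qquad\blacksquare$$

The second bound will pay for the cores.

**Proposition 3.** *Let $C\subseteq V$ consist of nodes at pairwise $\rho$-distance greater than $6r$, each satisfying $b(c,3r)\le n/2$. Then*
$$\sum_{c\in C}\gamma(b(c,2r))\le4A\,\Lambda(r). \tag{7}$$

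*Proof.* For $c\in C$ and $s\in[2r,3r]$, inequality (2) and the monotonicity of $\gamma$ give
$$\gamma(b(c,2r))\le2A\,|\partial B(c,s)|.$$
Choose $s$ uniformly in $[2r,3r]$. An edge $e$ lies in $\partial B(c,s)$ with probability at most $\min\{1,\rho(e)/r\}$. This probability is zero unless $e$ meets $B(c,3r)$. Those balls are disjoint, so $e$ meets at most two of them. Taking expectations and summing over $c$ proves (7). $\blacksquare$

*Proof of Theorem 1.* Take $\pi$ to be an optimal layout, and write $f=f_H(V,d)$. Fix a level $j$ and set $r=r_j$. Call a center $c$ *ordinary* if $b(c,3r)\le n/2$. The balls $B(c,3r)$ are disjoint, so all centers except at most one are ordinary.

For an ordinary center, (3) and the monotonicity of $\psi$ and $\gamma$ give
$$\gamma(|S_c|)\le|S_c|\,\psi(|K_c|)\le\gamma(b(c,2r))+\sum_{x\in S_c\setminus K_c}\psi(b(x,r)).$$
Every $x$ in the last sum has $b(x,r)\le|K_c|\le n/2$. Propositions 2 and 3 therefore imply
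$$\sum_{c\text{ ordinary}}\gamma(|S_c|)\le52A\,\Lambda(r_j). \tag{8}$$

Now lay out $H$ by a uniformly random rotation of $\sigma$. Each block occupies a uniformly positioned arc. An edge between different blocks leaves at least one block with an ordinary center. Thus (8) bounds the expected number of edges between different blocks of $\mathcal Q_j$.

Let $E(t)$ be the expected number of edges whose $d$-length in this random layout exceeds $t>0$. Choose $j$ with $r_{j+1}\le t^q<r_{j+2}$. By Proposition 1, each such edge joins different blocks of $\mathcal Q_j$. Since $r_j>t^q/196$, we obtain
$$E(t)\le52A\sum_{e\in F}\min\left\{1,\frac{196\,d(e)^q}{t^q}\right\}, \tag{9}$$
where $d(e)$ still refers to the optimal layout.

The left side of (4) equals $\int_0^\infty E(t)\,dt$. For $q>1$ and $w>0$,
$$\int_0^\infty\min\{1,(w/t)^q\}\,dt=q'w. \tag{10}$$
Integrating (9) gives (4) with the factor $q'$.

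For the other factor, recall that $H$ is connected, so every distance is at most $f$. Hence $E(t)=0$ for $t\ge f$. The range $t\le f/n^2$ contributes at most $|F|f/n^2\le f$. On the remaining range, (9) and $\min\{1,z^q\}\le z$ give $E(t)\le52\cdot196^{1/q}Af/t$. Integration over $[f/n^2,f]$ completes the proof. $\blacksquare$

Theorem 1 makes the lower bounds proposed in [1] computable up to a constant. For an arbitrary network $G$, define $f_H(G)$ using its weights, with infinite cost for missing edges. Projection does not increase weights, so $f_H(\mathcal P_q^*(G))\le f_H(G)$. Dividing the cost of the cheapest rotation by the factor in (4) gives the following.

**Corollary 1.** *Fix a rational $q>1$. Given a connected network $G$ and an $A$-tight pattern $H$ of the same size, one can compute in polynomial time a lower bound on $f_H(G)$ that is within a factor $O(Aq')$ of $f_H(\mathcal P_q^*(G))$.*

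We next verify tightness for particular patterns. In each case it suffices to check that the load times $\gamma(m)$ is at most $Am$. We use the identity
$$\gamma(m)=\frac2n\sum_{t=1}^m|\{e:s_e\ge t\}|. \tag{11}$$

### A. Rings

With the natural numbering, every span is one and $\gamma(m)=2$. Let each walk take a number of clockwise steps chosen uniformly from $\{0,\dots,2m-1\}$. This is an $m$-spreading of load at most $m$. Hence rings are $2$-tight.

### B. Tori and meshes

Consider the torus $\mathbb Z_N^D$, where $N\ge3$, $D\ge2$ and $n=N^D$. Call a numbering *dyadic* if every aligned cube of side $2^k$, intersected with $\{0,\dots,N-1\}^D$, receives consecutive numbers.

An edge of span at least $2^{kD}$ joins different cubes of side $2^k$. There are no such edges if $2^k\ge N$. Otherwise there are at most $DN^{D-1}\lceil N/2^k\rceil\le2Dn/2^k$. It follows that $|\{e:s_e\ge t\}|\le4Dn\,t^{-1/D}$, and (11) gives
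$$\gamma(m)\le16D\,m^{1-1/D}.$$

Let $\ell=\lceil(2m)^{1/D}\rceil\le N$. From each node, choose a displacement uniformly in $\{0,\dots,\ell-1\}^D$ and traverse it one coordinate at a time. This is an $m$-spreading. By translation invariance, its load is
$$(\ell-1)/2\le m^{1/D}. \tag{12}$$
Hence every dyadic numbering of the torus is $16D$-tight.

The mesh is obtained by deleting the edges that wrap around, which cannot increase $\gamma$. Reordering each coordinate as $0,2,4,\dots,5,3,1$ maps the torus bijectively to the mesh and routes its edges so that each mesh edge is used twice. Spreadings transfer with at most twice the load, so dyadically numbered meshes are $32D$-tight.

### C. Cube-connected cycles

Tightness does not require polynomial growth. For $k\ge3$, the cube-connected cycles [17] have $n=k2^k$ nodes $(w,i)\in\{0,1\}^k\times\mathbb Z_k$. An edge either changes $i$ by one or flips the bit $w_i$.

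For $j\ge0$, split $\{0,\dots,k-1\}$ into aligned intervals of length $2^j$, the last possibly shorter. A *tile* is specified by the interval containing $i$ and the bits of $w$ outside that interval. Tiles are nested as $j$ increases, so we may number the nodes to make every tile consecutive.

A tile has at most $4^{2^j}$ nodes, and at most $2n/2^j$ edges join different tiles. For $t\ge4$, choosing the largest $j$ with $4^{2^j}\le t$ gives
$$|\{e:s_e\ge t\}|\le\frac{8n}{\log_2t}\le\frac{12n}{\log_2(2t)}.$$
The last bound also holds for $t\le3$, because $|F|=3n/2$. We have $\log_2(2m)/\log_2(2t)\le1+\log_2(m/t)$ for $t\le m$, and $\sum_{t\le m}\log_2(m/t)\le3m/2$. Thus (11) gives
$$\gamma(m)\le60m/\log_2(2m).$$

In one *round*, a walk flips its current bit with probability $1/2$ and then increases $i$ by one. When one walk starts from each node, a round adds load one to every edge. Let $h=\lceil\log_2(2m)\rceil$. If $h\le k$, perform $h$ rounds, which leaves the walk uniform on $2^h$ nodes. Otherwise, perform $k$ rounds and then increase $i$ by a uniform amount in $\{0,\dots,k-1\}$, which leaves it uniform on all nodes. In both cases we obtain an $m$-spreading of load at most $2\log_2(2m)$. Hence this pattern is $120$-tight.

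**Corollary 2.** *For every fixed rational $q>1$, the layout problems for rings, for tori and meshes of fixed dimension, and for cube-connected cycles have polynomial-time constant-factor approximations in $q$-metric spaces.*

## V. Properties of density orderings

We now compare density orderings with all other pattern-independent orderings, and with the canonical projection onto dendrograms.

### A. Optimality

The factor $\min\{q',\log n\}$ is necessary even for patterns that are two-dimensional tori.

**Theorem 2.** *There is an absolute constant $h_0$ with the following property. For every $h\ge h_0$ and $1\le q<\infty$, there is a $q$-metric space $(V,d)$ with $n=4^h$ points such that, for every layout $\sigma$, some $32$-tight pattern $H$ satisfies*
$$\min_{a\in\mathbb Z_n}c_H(\sigma_a)\ge\frac1{64}\min\{q',\lfloor h/2\rfloor-1\}\,f_H(V,d). \tag{13}$$

*Proof.* Let $V=\mathbb Z_{2^h}^2$, let $\rho$ be the graph distance of the torus, and let $d=\rho^{1/q}$. For the pattern, take another copy of this torus. Number it by ordering the four quadrants of each dyadic square uniformly at random, independently for different squares. Every outcome is $32$-tight by Section IV-B, and every outcome has $f_H(V,d)=2n$.

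Fix $\sigma$, a rotation $a$, and an integer $2\le k\le h/2$. A *$k$-edge* of the pattern joins different quadrants of one dyadic square of side $2^{k+1}$. There are $M=n/4^{k+1}\ge\sqrt n/4$ such squares, and $n/2^k$ such edges in total. Call a $k$-edge *long* if its endpoints are placed at $\rho$-distance greater than $2^{k-2}$.

Condition on the choices in all squares of side at least $2^{k+1}$. Each square of side $2^k$ now has a fixed set of $4^k$ data points. Each of its nodes is placed uniformly in that set, and different squares are independent. A ball of radius $2^{k-2}$ in $V$ has at most
$$(2^{k-1}+1)^2\le\tfrac9{16}4^k$$
points. Thus every $k$-edge is long with conditional probability at least $7/16$.

The fractions of long $k$-edges in the $M$ squares are conditionally independent and lie in $[0,1]$. By Hoeffding's inequality, fewer than a quarter of all $k$-edges are long with probability at most $\exp(-2(3/16)^2M)$. For large $h$, the sum of these probabilities over all rotations and all $k$ is less than one. Hence some numbering makes at least a quarter of the $k$-edges long for every $a$ and every $k$.

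The sets of $k$-edges are disjoint for different $k$. For this numbering, every rotation therefore costs at least
$$\sum_{k=2}^{\lfloor h/2\rfloor}\frac{n}{4\cdot2^k}\,2^{(k-2)/q}=\frac n{16}\sum_{i=0}^{\lfloor h/2\rfloor-2}2^{-i/q'}.$$
The terms with $i\le q'$ are at least $1/2$, which gives (13). $\blacksquare$

By Theorems 1 and 2, the best worst-case guarantee that one ordering and its rotations can provide for all $32$-tight patterns is $\Theta(\min\{q',\log n\})$, along $n=4^h$. It is bounded in $n$ if and only if $q>1$.

### B. Comparison with the canonical projection

The density hierarchy determines the optimal cost of a torus layout within a constant factor when $q>1$. The bound obtained from single linkage does not.

**Proposition 4.** *Let $N\ge64$ be a multiple of $32$ and let $H$ be the $N\times N$ torus. For every $1\le q<\infty$, some $q$-metric space $M$ with $n=N^2$ points satisfies*
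$$f_H(M)\ge\tfrac1{24}(N/32)^{1/q}\,f_H(\mathcal P_\infty^*(M)).$$

*Proof.* Let $L=N/32$. Give $n/4$ nodes the position $p=0$, give one node each of the positions $1,\dots,L-1$, and give the remaining nodes the position $L$. For distinct nodes, set $\rho(x,y)=\max\{|p(x)-p(y)|,\varepsilon\}$ and $d=\rho^{1/q}$, where $\varepsilon>0$ is small.

After projection, all distances are at most one, and nodes with equal positions are at distance $\varepsilon^{1/q}$. Placing the nodes of position $0$ on a square of side $N/2$ gives
$$f_H(\mathcal P_\infty^*(M))\le2N+4(L-1)+2n\varepsilon^{1/q}\le3N.$$

By (12), the torus has an $(n/4)$-spreading of load at most $N/2$. In every layout, the nodes of position $0$ therefore have at least $(n/8)/(N/2)=N/4$ outgoing edges. At most $4(L-1)<N/8$ of these end at intermediate positions. The others have length $L^{1/q}$, so $f_H(M)\ge(N/8)L^{1/q}$. $\blacksquare$

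## VI. Tours in $q$-metric spaces

For rings, the density ordering and the canonical projection both become exact as $q$ grows, uniformly in the number of points. Write $f(M)$ for the cost of an optimal tour of $M$.

**Theorem 3.** *Let $1<q<\infty$.*

*(i) In every $q$-metric space $M$, the tour given by a density ordering has cost at most*
$$66^{1/q}\,q'\,f(\mathcal P_\infty^*(M))\le66^{1/q}\,q'\,f(M).$$
*For $q\ge2$, this factor is $1+O(1/q)$.*

*(ii) There is an absolute constant $c>0$ such that approximating optimal tours in $q$-metric spaces within $1+c/q$ is NP-hard.*

*Proof.* (i) Let $w_1,\dots,w_{n-1}$ be the $d$-weights of a minimum spanning tree, and let $w_n$ be their maximum. For $0<t<w_n$, single linkage has $|\{i\le n:w_i>t\}|\ge2$ clusters at resolution $t$. Every tour has at least that many edges between clusters. Integrating over $t$ gives
$$\sum_{i=1}^nw_i\le f(\mathcal P_\infty^*(M)). \tag{14}$$

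We claim that any $k\ge2$ nodes at pairwise $\rho$-distance greater than $s$ satisfy
$$k\le\sum_{i=1}^n\min\{1,2w_i^q/s\}. \tag{15}$$
Delete the $g$ tree edges with $w_i^q\ge s/2$. If a remaining subtree contains $k_1\ge2$ of the chosen nodes, a closed walk around it shows that twice its $\rho$-weight is at least $k_1s$. This proves (15) when $g=0$. When $g\ge1$, each of the $g+1$ subtrees contains at most one chosen node plus $2/s$ times its $\rho$-weight. The deleted edges and $w_n$ supply $g+1$ terms equal to one in (15), which proves the claim.

Given $t>0$, choose $j$ with $r_{j+1}\le t^q<r_{j+2}$. Tour edges longer than $t$ join different blocks of $\mathcal Q_j$. The number of edges between blocks is zero if there is one block, and otherwise equals the number of centers. The centers are more than $6r_j>6t^q/196$ apart. By (15), the number of tour edges longer than $t$ is at most
$$\sum_{i=1}^n\min\{1,66w_i^q/t^q\}.$$
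Integrating and using (10) and (14) proves (i).

(ii) There is a constant $\delta>0$ for which approximating tours with distances in $\{1,2\}$ within $1+\delta$ is NP-hard [18], [19]. Choose a rational $\eta$ with $1/(2q)\le\eta\le2^{1/q}-1$, and replace each distance $2$ by $1+\eta$. The result is a $q$-metric space. Suppose that a tour with $k$ long edges is a $(1+\delta\eta)$-approximation, and that the optimum has $k^*$ long edges. Then
$$k-k^*\le\delta(n+\eta k^*)\le\delta(n+k^*).$$
The same tour is therefore a $(1+\delta)$-approximation for the original instance. Take $c=\delta/2$. $\blacksquare$

The extension of $q$-metric representations to directed networks was left open in [1]. The next result shows that Theorem 3 has no directed counterpart with ratio tending to one, unless P $=$ NP.

**Theorem 4.** *There is a constant $\delta>0$ such that approximating the asymmetric traveling salesman problem within $1+\delta$ is NP-hard, even when distances between distinct nodes lie in $\{1,2,3\}$ and satisfy*
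$$d(x,z)\le\max\{d(x,y),d(y,z)\}\quad\text{for all }x,y,z. \tag{16}$$

*Proof.* We use the following result of Petrank [20]. There are constants $B$ and $\eta>0$ such that, given sets $X,Y,Z$ of size $N$ and triples $\mathcal T\subseteq X\times Y\times Z$ with each element in at most $B$ triples, it is NP-hard to distinguish two cases. In the first there are $N$ disjoint triples. In the second there are at most $(1-\eta)N$. We may assume that every element occurs in a triple.

Create nodes $\alpha_x,\omega_x$ for each $x\in X$, and nodes $y_\tau,y'_\tau,z_\tau,z'_\tau$ for each $\tau\in\mathcal T$. Their number is $n=2N+4|\mathcal T|$. Arrange them in four layers of $N$ classes each:

1. the singletons $\{\alpha_x\}$;
2. for each $y\in Y$, the class of all $y_\tau,y'_\tau$ with $\tau$ containing $y$;
3. for each $z\in Z$, the class of all $z_\tau,z'_\tau$ with $\tau$ containing $z$;
4. the singletons $\{\omega_x\}$.

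For every $\tau=(x,y,z)$, give length $1$ to the arcs
$$\alpha_x\to y_\tau,\qquad y'_\tau\to y_\tau,\qquad y'_\tau\to z_\tau,\qquad z'_\tau\to z_\tau,\qquad z'_\tau\to\omega_x.$$
Any other arc has length $2$ if it stays in one class or goes to a later layer, and length $3$ otherwise. No two arcs of length $1$ are consecutive, and the relation $d\le2$ is transitive. Hence (16) holds.

Suppose that there are $N$ disjoint triples. For each chosen $\tau=(x,y,z)$, form a path as follows. Start with $\alpha_x\to y_\tau$ and traverse the arcs $y'_\nu\to y_\nu$ for the other triples $\nu$ containing $y$. Then take $y'_\tau\to z_\tau$, traverse the arcs $z'_\nu\to z_\nu$ for the other triples containing $z$, and finish with $z'_\tau\to\omega_x$. Consecutive listed arcs are joined within a class. Concatenating the paths gives a tour with $n/2$ arcs of length $1$ and $N$ arcs of length $3$. Its cost is
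$$C_0=3n/2+N\le(4+6B)N.$$

Conversely, take any tour, with $n/2-u$ arcs of length $1$ and $N+v$ arcs of length $3$. Its cost is $C_0+u+v$. Its arcs of length $1$ form a matching that misses $2u\ge0$ nodes. Deleting its arcs of length $3$ leaves $N+v$ paths, each of which meets at most one class in every layer.

For $x\in X$, group $\alpha_x,\omega_x$ with the nodes of all triples containing $x$. Arcs of length $1$ stay within these groups, and at least $N-2u$ groups are perfectly matched. In each such group, the matching contains $\alpha_x\to y_\tau$ for one triple $\tau$, and it must then contain $y'_\tau\to z_\tau$. Select this triple.

If $t_y$ selected triples contain $y$, their arcs entering the class of $y$ lie on different paths. Every class is met by some path, so
$$N+v\ge\sum_{y\in Y}\max\{1,t_y\}.$$
Discarding at most $v$ selected triples therefore makes their $Y$-coordinates distinct. The same argument applies to $Z$. We are left with at least $N-2u-2v$ disjoint triples.

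In the second case of Petrank's problem, every tour consequently costs at least $C_0+\eta N/2$. The theorem follows for any $0<\delta<\eta/(8+12B)$. $\blacksquare$

## VII. Conclusion

For every $q>1$, a $q$-metric space can be represented by one ordering whose rotations solve all $A$-tight layout problems within a factor $O(Aq/(q-1))$. No guarantee independent of the number of points is possible for pattern-independent orderings of ordinary metric spaces. For tours, the approximation error has order $1/q$ for large $q$, assuming P $\ne$ NP, whereas directed ultrametric instances remain hard to approximate.

Theorem 2 concerns orderings chosen before the pattern is known. We do not know whether a polynomial-time algorithm designed for one pattern, such as the square torus, can achieve a constant ratio at $q=1$. We have not optimized the numerical constants.
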